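# Which Risk Metrics Stabilize Model Predictive Control? A Converse Theorem for Linear Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with a nested, time-consistent risk metric is known to be stabilizing when its terminal weight satisfies a linear matrix inequality (LMI) built from the same one-step metric. We prove the converse for unconstrained linear systems with finitely many modes, quadratic costs and any fixed horizon. Among all convex risk metrics of the total cost, the nested metric is the only one for which this LMI guarantees mean-square exponential stability under every i.i.d. law in the one-step risk envelope. The result follows from a dichotomy valid for every coherent objective. Two explicit convex sets determine which terminal LMI the objective needs and which disturbance laws it tolerates. If either test fails, there are a plant and weights satisfying the LMI with zero feedback for which MPC drives the state to infinity almost surely. We apply the dichotomy to several common objectives and identify the least conservative way to enlarge an objective so that it is stabilizing under the worst-case LMI.

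## I. Introduction

A risk-averse predictive controller minimizes a risk metric of its predicted cost, applies the first input, and plans again. The choice of metric is a basic design decision. Chow and Pavone [1] proposed composing a one-step coherent metric $\rho$ with itself along the horizon. They proved that the resulting controller is stabilizing, in a sense measured by $\rho$, whenever the terminal weight satisfies an LMI over the risk envelope of $\rho$. The theory was later extended to constrained systems [2] and to nonlinear Markov switching systems [3].

The case for nesting has been axiomatic: nested metrics are time consistent [6], [7]. Other objectives are often easier to interpret. Examples are the Conditional Value-at-Risk (CVaR) of the total cost and its worst expected value over a family of i.i.d. models. The results in [1]–[3] are sufficient conditions, and do not say whether such objectives endanger the closed loop.

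The objective of this paper is to determine exactly which risk metrics carry a stability guarantee.

Necessity is the difficult direction. An inconsistent objective can break the usual Lyapunov argument [4], but that does not prove instability. One must build a linear plant on which replanning increases the state indefinitely, although a quadratic terminal cost certifies that doing nothing is safe. Such a plant has to record past disturbances and later erase the record. A nonexpansive linear map cannot merge orthogonal states without losing a fixed fraction of their energy, and this loss can swamp the gain. We show that the nonlinear MPC law itself can be induced to erase the record at arbitrarily small loss.

The relation between nesting and time consistency of preferences or policies is well studied [6]–[10]. Cohen and Elliott [11] show that moving horizons can produce inconsistent decisions. These works do not address closed-loop stability. Guarantees for a non-nested, distributionally robust objective are proved in [5] for additive noise. Our sufficient condition is a receding-horizon form of the supermartingale property of dynamic risk metrics [12], [13]. Our counterexamples adapt the money-pump idea of decision theory [14], and the erasing step emulates Oja's flow [15].

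The contribution of this paper is threefold. Throughout, systems are linear and unconstrained, with finitely many modes and quadratic costs.

1. For every coherent objective, horizon, terminal LMI and i.i.d. disturbance law, we prove a dichotomy. Either all designs satisfying the LMI are stable, or one of them diverges almost surely (Theorems V.1 and VI.1).
2. We prove the converse of the stability theorem of [1] within the class of all convex risk metrics (Theorem VII.1). Robustness to an unknown *i.i.d.* law already forces the nested objective, which hedges against history-dependent laws.
3. We show how to repair an objective (Proposition VIII.1) and apply the dichotomy to four families of metrics. For one objective we exhibit a single plant that is destabilized for every terminal weight and all sufficiently long horizons (Proposition IX.5).

The necessity results concern guarantees that hold for all designs satisfying the LMI. The plant in Theorem VI.1 depends on the objective and the horizon, and its dimension may be large.

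The rest of the paper is organized as follows. Sections II–IV set up the problem. Sections V and VI prove the two halves of the dichotomy, and Section VII proves the converse theorem. Section VIII gives the repair, Section IX the examples, and Section X concludes.

## II. Review of Risk Metrics

Let $\mathcal W=\{1,\dots,L\}$ with $L\ge2$, and let $\Delta$ be the set of probability laws on $\mathcal W$. A *convex risk metric* on a finite set $\Omega$ is a convex, monotone map $\Phi:\mathbb R^\Omega\to\mathbb R$ with $\Phi(0)=0$ and $\Phi(Y+a)=\Phi(Y)+a$ for constants $a$. It is *coherent* if it is also positively homogeneous.

We use the following standard facts [16, Ch. 4]. A convex risk metric is 1-Lipschitz in the supremum norm, and
$$\Phi(Y)=\max_\mu\{\mathbb E_\mu Y-\alpha(\mu)\}$$
for a convex penalty $\alpha$ with values in $[0,\infty]$. A coherent metric has the form $\Phi(Y)=\max_{\mu\in\mathcal U(\Phi)}\mathbb E_\mu Y$ for a unique compact convex *envelope* $\mathcal U(\Phi)$. For coherent metrics, $\Phi\le\Psi$ if and only if $\mathcal U(\Phi)\subseteq\mathcal U(\Psi)$. Envelopes need not be polytopes here.

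An *$N$-step* metric is a metric on $\mathcal W^N$. If $\Phi$ is an $N$-step and $\Psi$ an $N'$-step metric, their composition is the $(N+N')$-step metric
$$(\Phi\circ\Psi)(Z)=\Phi\big(h\mapsto\Psi(Z(h,\cdot))\big).$$
Composition is associative and monotone in each factor. For a one-step metric $\rho$, the *nested metric* $\rho^N$ is its $N$-fold composition. The objective in [1] is $\rho^N$ applied to the total cost. The *worst-case* one-step metric has envelope $\Delta$.

## III. Model Description

Consider the system and stage cost
$$x_{k+1}=A_{w_k}x_k+B_{w_k}u_k,\qquad c(x,u)=x^TQx+u^TRu,$$
where $w_k\in\mathcal W$. A *design* consists of the matrices $A_j,B_j$, of any dimensions, together with $Q,R\succ0$ and a terminal weight $P\succ0$.

**Definition III.1.** Let $\rho$ be a coherent one-step metric. A design is *$\rho$-admissible* if there is a matrix $F$ such that
$$\sum_j r_j(A_j+B_jF)^TP(A_j+B_jF)-P+Q+F^TRF\prec0\quad\text{for all }r\in\mathcal U(\rho).\tag{1}$$

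This is the terminal condition of [1]. As there, we call it an LMI, since it becomes one after a change of variables.

## IV. Problem Formulation

Fix $N\ge1$ and an $N$-step convex risk metric $\Phi$.

> **Problem MPC.** Given $x_0=x$, minimize
> $$\Phi\Big(\sum_{k<N}c(x_k,u_k)+x_N^TPx_N\Big)$$
> over plans in which $u_k$ is a function of $(w_0,\dots,w_{k-1})$.

Let $J(x)$ be the optimal value and $\pi(x)$ the first input of an optimal plan. The closed loop applies $u_k=\pi(x_k)$.

**Lemma IV.1.** Let $Q,P\succeq0$ and $R\succ0$. An optimal plan exists, and $\pi(x)$ is unique and continuous in $x$ and in the matrices. If $\Phi$ is coherent, then $\pi(sx)=s\pi(x)$ for all real $s$.

*Proof.* Choose $\bar\mu$ of largest support among the laws with finite penalty. Since the penalty is convex, $\Phi(Y)$ depends only on the values of $Y$ on that support. Inputs at histories of zero $\bar\mu$-probability are therefore irrelevant, and we set them to zero.

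The objective is jointly continuous and at least $\lambda_{\min}(R)\,\mathbb E_{\bar\mu}\sum_k|u_k|^2-\alpha(\bar\mu)$. Thus minimizers exist and are locally bounded, and limits of minimizers are minimizers. The objective equals $u_0^TRu_0$ plus a convex function of the plan, so $u_0$ is unique. Continuity and homogeneity follow. ∎

Following [1], the closed loop is *uniformly globally risk-sensitive exponentially stable* for a coherent one-step metric $\sigma$, or *$\sigma$-UGRSES*, if there are $C$ and $\lambda<1$ such that
$$\sigma^k(|x_k|^2)\le C\lambda^k|x_0|^2\quad\text{for all }k\text{ and }x_0.$$
For $\sigma=\mathbb E_q$ this is *mean-square exponential stability under $q$*. We say that the closed loop *diverges under $q$* if, for some $x_0$ and i.i.d. disturbances with law $q$, almost surely $\liminf_k k^{-1}\log|x_k|>0$.

For $Y:\mathcal W^N\to\mathbb R$, define the shifted variables $Y_j(w_0,\dots,w_{N-1})=Y(j,w_0,\dots,w_{N-2})$.

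**Definition IV.2.** For coherent $\Phi$, let
$$\mathcal S(\Phi)=\Big\{q\in\Delta:\ \sum_jq_j\Phi(Y_j)\le\Phi(Y)\ \text{ for all }Y\Big\}.$$
Let $\mathcal T(\Phi)$ be the closed convex hull of the conditional laws of $w_{N-1}$ given $(w_0,\dots,w_{N-2})=h$. Here the joint law ranges over $\mathcal U(\Phi)$, and $h$ over its histories of positive probability.

Both sets are compact and convex, and $\mathcal S(\Phi)$ may be empty.

**Lemma IV.3.** For coherent $\Phi,\rho$ and $q\in\Delta$, the inequality
$$\mathbb E_q\circ\Phi\le\Phi\circ\rho\tag{2}$$
holds if and only if $q\in\mathcal S(\Phi)$ and $\mathcal T(\Phi)\subseteq\mathcal U(\rho)$.

*Proof.* The envelope of the left side consists of the laws $\nu(j,h)=q_j\mu_j(h)$ with $\mu_1,\dots,\mu_L\in\mathcal U(\Phi)$. The envelope of the right side consists of the laws with two properties: the marginal on the first $N$ coordinates lies in $\mathcal U(\Phi)$, and the last-step conditional laws lie in $\mathcal U(\rho)$.

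Every $\nu$ has the first property exactly when $\max_\nu\mathbb E_\nu Y\le\Phi(Y)$ for all functions $Y$ of the first $N$ coordinates. This maximum is $\sum_jq_j\Phi(Y_j)$. The last-step conditionals of $\nu$ are those of the $\mu_j$ with $q_j>0$. Hence every $\nu$ has the second property exactly when $\mathcal T(\Phi)\subseteq\mathcal U(\rho)$. ∎

## V. Risk-Sensitive Stability

The sufficient half is the classical shifting argument [1], [4].

**Theorem V.1 (Stability).** Let $\Phi$ and $\rho$ be coherent, with $\mathcal T(\Phi)\subseteq\mathcal U(\rho)$. Let $\sigma$ be a coherent one-step metric with $\mathcal U(\sigma)\subseteq\mathcal S(\Phi)$. Then the closed loop of every $\rho$-admissible design is $\sigma$-UGRSES.

*Proof.* Extend an optimal plan at $x$ by $u_N=Fx_N$, and put
$$Z=\sum_{k=1}^Nc(x_k,u_k)+x_{N+1}^TPx_{N+1}.$$
Given $w_0=j$, the remainder of the extended plan is feasible at the successor state $x_1(j)$. Thus $J(x_1(j))\le\Phi(Z(j,\cdot))$. By (1), $(\Phi\circ\rho)(Z)\le J(x)-c(x,\pi(x))$. Applying (2) for each $q\in\mathcal U(\sigma)$ gives
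$$\sigma(J(x_1))\le J(x)-c(x,\pi(x)).$$
We have $J(x)\ge b_1|x|^2$ with $b_1=\lambda_{\min}(Q)$. The zero plan gives $J(x)\le b_2|x|^2$ for some $b_2$. Hence $\sigma(J(x_1))\le(1-b_1/b_2)J(x)$, and iteration proves the claim. ∎

## VI. Destabilization by Replanning

**Theorem VI.1 (Instability).** Let $\Phi$ and $\rho$ be coherent and let $q\in\Delta$. Suppose that $q\notin\mathcal S(\Phi)$ or $\mathcal T(\Phi)\not\subseteq\mathcal U(\rho)$. Then some design satisfies (1) with $F=0$ and has a closed loop that diverges under $q$.

We assemble the design from time-varying pieces. Throughout this section, means are taken under i.i.d. disturbances with law $q$.

### A. Modules

A *module* of length $n$ is a system
$$x_{t+1}=A_{t,w_t}x_t+B_{t,w_t}u_t,\qquad 0\le t<n,$$
with Euclidean state spaces $X_t$, input spaces $V_t$, and weights $P_t,R_t\succ0$, such that:

- **(M1)** $P_n=I$ and $P_0=\gamma I$. We call $\gamma$ the *charge*.
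- **(M2)** $\sum_jr_jA_{t,j}^TP_{t+1}A_{t,j}\preceq P_t$ for all $t$ and all $r\in\mathcal U(\rho)$.
- **(M3)** $V_t=\{0\}$ for $t>n-N$.

At a phase $t$ that has an input, the controller solves the $N$-step problem with $Q=0$, input weights $R_t,\dots,R_{t+N-1}$ and terminal weight $P_{t+N}$. The *gain* from $x_0\neq0$ is the random variable
$$\log\frac{|x_n|^2}{\gamma|x_0|^2}.$$
It is unchanged when $x_0$ is scaled.

Two modules with matching end spaces can be concatenated after multiplying the weights of the first by the charge of the second. By (M3) and homogeneity, no decision changes. Charges multiply and gains add.

**Lemma VI.2.** Suppose a module has $X_0=X_n=\mathbb R$, and its gain is always finite and has positive mean. Then the conclusion of Theorem VI.1 holds.

*Proof.* Add an input-free step $x\mapsto\gamma^{-1/2}x$ from $X_n$ to $X_0$, and count phases modulo $n+1$. The steps define time-invariant block-cyclic matrices $A_j,B_j$ on the spaces $\bigoplus X_t$ and $\bigoplus V_t$. If there is no input, add a dummy one. Let $P$ and $R$ be the corresponding block-diagonal weights.

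For $0\le\eta<1$, use the dynamics $(1-\eta)A_j$, $(1-\eta)B_j$ and the weight $Q=\eta P$. By (M2), the left side of (1) with $F=0$ is at most $-\eta(1-\eta)P$. So the design is admissible when $\eta>0$.

Suppose the current state is in $X_t$. An input in $V_s$ at prediction step $k$, with $s\ne t+k$, excites only state components that remain out of phase with the main trajectory. Deleting it cannot increase the cost in any scenario, and strictly lowers the objective if $k=0$. Therefore $\pi(x)\in V_t$, and for $\eta=0$ it is the decision of the module.

Starting in $X_0$, the state thus returns to $X_0$ every $n+1$ steps. By homogeneity, it is multiplied each time by a function $m_\eta$ of the intervening disturbances. The variable $\log m_0^2$ is the gain, and $m_\eta$ is continuous in $\eta$ by Lemma IV.1. Hence $\log m_\eta^2$ is finite with positive mean for small $\eta>0$. The strong law of large numbers gives exponential growth at the return times. A bound $|x_{k+1}|\le C|x_k|$ extends it to all times. ∎

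**Lemma VI.3.** Given $d\times d$ matrices $B(h)$, $h\in\mathcal W^N$, and scalars $R,\delta>0$, there is a module of length $N$ and charge $1+\delta$ that maps $x\in\mathbb R^d$ to $x+B(w_0,\dots,w_{N-1})u$, where $u$ minimizes
$$R|u|^2+\Phi\big(|x+B(\cdot)u|^2\big).$$

*Proof.* The only input is $u$, at phase $0$. For $N=1$ the construction is immediate. Otherwise, for $1\le t<N$, the state consists of $x$ and one slot $u_h\in\mathbb R^d$ for each $h\in\mathcal W^t$. The first step writes $u$ into slot $w_0$. Later, mode $j$ moves slot $h$ to slot $hj$ and fills the other slots with zero. In mode $j$, the last step outputs $x+\sum_hB(hj)u_h$. The weights $(1+\delta)|x|^2+M\sum_h|u_h|^2$ satisfy (M2) for large $M$. ∎

We will use one elementary fact about minimizers.

> **(∗)** Suppose convex functions $f_\varepsilon$ converge to $f$ uniformly on compact sets, and $f(z)\ge f(z^*)+\kappa|z-z^*|^2$ with $\kappa>0$. Then the minimizers of $f_\varepsilon$ converge to $z^*$. The convergence is uniform in any parameter for which the hypotheses are uniform and $z^*$ is bounded.

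Indeed, $f_\varepsilon$ eventually exceeds $f_\varepsilon(z^*)$ on any given sphere about $z^*$, so by convexity its minimizers lie inside that sphere.

### B. Extracting a gain

In the next module, the controller accepts a lottery at one step and pays to cancel a lottery at the next. Both decisions are optimal, but together they increase the state on average.

**Lemma VI.4.** If (2) fails, there is a module with $X_0=\mathbb R$ whose gain has positive mean, and whose output from $x_0=1$ is always a positive multiple of a standard basis vector.

*Proof.* Choose $Z$ with $(\mathbb E_q\circ\Phi)(Z)>(\Phi\circ\rho)(Z)$. For $h\in\mathcal W^N$ and $i,j\in\mathcal W$, put
$$Y(h)=\rho(Z(h,\cdot)),\qquad D(h,i)=Z(h,i)-Y(h),\qquad s_j=\Phi(Z(j,\cdot)).$$
After subtracting a constant from $Z$, we may assume
$$\Phi(Y)=0,\qquad \sum_jq_js_j=3\kappa>0.$$
Note that $\rho(D(h,\cdot))=0$. Let $\varepsilon>0$ be small.

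*Dynamics.* The module has length $N+1$. The space $X_t$ has one block for each history in $\mathcal W^t$, and mode $i$ maps block $h$ into block $hi$. There is a scalar input $u$ at phase $0$ and a vector input $(v_j)_{j\in\mathcal W}$ at phase $1$. Both have weight $\kappa/\varepsilon$.

The block at depth $0$ holds a scalar $a$. Blocks at depth $1$ hold $(a,u)$. On leaving depth $1$, block $j$ reads $v=v_j$. Blocks at depths $2,\dots,N$ carry $(a,u,v)$ unchanged. In mode $i$, the last step sends block $h$, whose first letter is $j$, to the scalar
$$(1+\varepsilon D(h,i))\,b+(s_j-\kappa-Z(h,i))\,v,\qquad b:=a+(Y(h)-\kappa)u.\tag{3}$$
When $N=1$, the input $v_j$ is read directly in this last step.

*Weights.* Put $\gamma_1=(1+\varepsilon^2)(1+\varepsilon^2\|D\|_\infty^2)$ and $\gamma=(1+\varepsilon^2)\gamma_1$. Give each block at depth $N$ the weight
$$\gamma_1b^2+u^2+Mv^2,$$
and each earlier block the weight $\gamma a^2+M'(u^2+v^2)$. Variables not yet present are omitted.

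For $r\in\mathcal U(\rho)$ we have $\sum_ir_i(1+\varepsilon D(h,i))^2\le1+\varepsilon^2\|D\|_\infty^2$. We also have $(y+y')^2\le(1+\varepsilon^2)y^2+(1+\varepsilon^{-2})y'^2$. These inequalities give (M2) if first $M$ and then $M'$ is chosen large enough, depending on $\varepsilon$. The charge is $\gamma=1+O(\varepsilon^2)$.

*Decision at phase 0.* Let $a=1$. The inputs $v_j$ enter the objective, if at all, only through separate nonnegative terms. They can therefore be set to zero in this plan. Write $u=\varepsilon z$. The objective, minus $1$ and divided by $\varepsilon$, converges uniformly on compact sets to
$$\kappa z^2-2\kappa z+2\Phi(zY).$$
Since $\Phi(-Y)\ge-\Phi(Y)=0$, the last term is nonnegative for every $z$, and it vanishes at $z=1$. By (∗), $u=\varepsilon+o(\varepsilon)$.

*Decision at phase 1.* Let $w_0=j$. An input $v_i$ with $i\ne j$ enters an empty subtree and only adds cost, so it is zero. With $v_j=\varepsilon z$, the output (3) equals
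$$1+\varepsilon\big[s_j-\kappa-\kappa z+(1-z)(Z(j,\cdot)-s_j)\big]+o(\varepsilon).$$
The terminal weight is now $I$. The objective, rescaled as before, converges to
$$\kappa z^2-2\kappa z+2(s_j-\kappa)+2\Phi\big((1-z)(Z(j,\cdot)-s_j)\big).$$
Again the last term is nonnegative and vanishes at $z=1$. By (∗), $v_j=\varepsilon+o(\varepsilon)$.

The output is therefore $1+\varepsilon(s_j-2\kappa)+o(\varepsilon)$ times the basis vector indexed by the realized history. The mean gain is $2\kappa\varepsilon+o(\varepsilon)$, which is positive for small $\varepsilon$. ∎

### C. Erasing the history

The output of Lemma VI.4 lies on one of $L^{N+1}$ orthogonal axes. We now return it to a line. The idea is that a nonlinear coherent metric has a kink at zero, which makes the controller move the state almost tangentially to a sphere.

**Lemma VI.5.** Suppose $\Phi$ is not linear. For every $d\ge2$ and $\theta>0$, there is a module from $\mathbb R^d$ to $\mathbb R$ whose gain from each standard basis vector is always finite and has mean at least $-\theta$.

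*Proof.* Since $\Phi$ is sublinear but not linear, some $\xi$ has $\Phi(\xi)+\Phi(-\xi)>0$. After adding a constant to $\xi$,
$$b:=\min\{\Phi(\xi),\Phi(-\xi)\}>0.$$
This condition is open and invariant under $\xi\mapsto-\xi$ and positive scaling. So we may also assume that $\xi$ has mean $m>0$ and that $\|\xi\|_\infty\le1$. In particular $b\le1$.

Let $e=d^{-1/2}(1,\dots,1)$. Fix $H$ with $\kappa:=H^{-2}\le b$. Let $K$ be a large integer and put $\varphi=H/K$. Concatenate $K$ copies of the module of Lemma VI.3 with
$$B(h)=\xi(h)I-\kappa ee^T,\qquad R=\kappa/\varphi,\qquad\delta=K^{-2}.$$
Finish with the input-free step $x\mapsto\langle e,x\rangle$, which has charge $1$. All limits below are taken as $K\to\infty$ with $H$ fixed.

*One copy.* By homogeneity, take $|x|=1$. Put $\zeta=\langle e,x\rangle$ and $u=\varphi z$. The objective, minus $1$ and divided by $\varphi$, converges to
$$f(z)=\kappa|z|^2-2\kappa\zeta\langle e,z\rangle+2\Phi\big(\xi\,\langle x,z\rangle\big),$$
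uniformly in $x$ and in bounded $z$. Let $z^*=\zeta(e-\zeta x)$, so that $\langle x,z^*\rangle=0$. Since $\Phi(s\xi)\ge b|s|$ for real $s$, and $\kappa\zeta^2\le b$,
$$f(z)-f(z^*)=\kappa|z-z^*|^2-2\kappa\zeta^2\langle x,z\rangle+2\Phi(\xi\langle x,z\rangle)\ge\kappa|z-z^*|^2.$$
By (∗), the output of the copy is
$$x'=x+\varphi(\xi I-\kappa ee^T)z^*+o(\varphi),$$
uniformly in $x$ and in the disturbances. Writing $x^\perp=x-\zeta e$, we obtain
$$\begin{aligned}|x'|^2&=1-2\varphi\kappa\zeta^2(1-\zeta^2)+o(\varphi),\\ \langle e,x'\rangle&=\zeta\big(1+\varphi(\xi-\kappa)(1-\zeta^2)\big)+o(\varphi),\\ x'^{\perp}&=(1-\varphi\xi\zeta^2)\,x^\perp+o(\varphi).\end{aligned}$$
The first line gives $\log|x'|^2\ge-\kappa\varphi$ for large $K$. Define $\psi(x)=\log(|x^\perp|/|\langle e,x\rangle|)$. The other two lines give
$$\psi(x')-\psi(x)=-\varphi\xi+\varphi\kappa(1-\zeta^2)+o(\varphi),\tag{4}$$
uniformly while $\psi(x)$ stays in a bounded interval.

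*All copies.* A standard basis vector has $\psi_0=\frac12\log(d-1)$. For large $K$, induction using (4) shows that each increment has magnitude at most $3\varphi$. Hence $\psi$ stays within $3H$ of $\psi_0$. In particular, the final output is nonzero.

Let $x^{(K)}$ be the state after $K$ copies, and let $\bar\xi_K$ be the average of the $K$ independent values of $\xi$. Summing the estimates gives
$$\log|x^{(K)}|^2\ge-\kappa H,\qquad \psi(x^{(K)})\le\psi_0-H\bar\xi_K+\kappa H+o(1).$$
The gain equals
$$\log|x^{(K)}|^2-\log\big(1+\exp(2\psi(x^{(K)}))\big)-K\log(1+K^{-2}).$$
By the law of large numbers and bounded convergence, the lower limit of its mean is at least
$$-H^{-1}-\log\big(1+(d-1)\exp(-2mH+2H^{-1})\big).$$
This tends to zero as $H\to\infty$. Choose $H$ large, and then $K$ large. ∎

### D. Proof of Theorem VI.1

By Lemma IV.3, inequality (2) fails. It suffices to supply a module for Lemma VI.2.

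Suppose first that $\Phi$ is not linear. Take the module of Lemma VI.4, with mean gain $g>0$. Follow it by the module of Lemma VI.5 with $\theta=g/2$. The two modules use independent disturbances, so the total mean gain is at least $g/2$.

Suppose next that $\Phi=\mathbb E_\mu$ with $\mu\ne q^{\otimes N}$. Choose $\xi$ with $\mathbb E_\mu\xi<0<\mathbb E_{q^{\otimes N}}\xi$, and apply Lemma VI.3 with $d=1$ and $B=\xi$. The input is $u=\varepsilon x$, where
$$\varepsilon=\frac{-\mathbb E_\mu\xi}{R+\mathbb E_\mu\xi^2}>0.$$
The gain $2\log(1+\varepsilon\xi)-\log(1+\delta)$ has positive mean if $R$ is large and then $\delta$ is small.

Finally, let $\Phi=\mathbb E_{q^{\otimes N}}$. Then $q\in\mathcal S(\Phi)$ and $\mathcal T(\Phi)=\{q\}$, so the hypothesis gives $q\notin\mathcal U(\rho)$. Choose $\xi$ on $\mathcal W$ with $\rho(\xi)<0<\mathbb E_q\xi$. For small $\varepsilon>0$, the input-free step $x\mapsto\sqrt{1+\varepsilon\xi(w)}\,x$ is a module with charge $1$ and positive mean gain. ∎

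## VII. The Converse Theorem

**Theorem VII.1.** Let $\rho$ be a coherent one-step metric, let $N\ge1$, and let $\Phi$ be any $N$-step convex risk metric. The following are equivalent.

1. $\Phi=\rho^N$.
2. The closed loop of every $\rho$-admissible design is $\rho$-UGRSES.
3. The closed loop of every $\rho$-admissible design is mean-square exponentially stable under every $q\in\mathcal U(\rho)$.

If $\Phi$ is coherent and $\Phi\ne\rho^N$, then some design satisfies (1) with $F=0$ and diverges under some $q\in\mathcal U(\rho)$.

*Proof.* The implication 1 ⇒ 2 is the theorem of [1]. It also follows from Lemma IV.3 and Theorem V.1, because $\rho\circ\rho^N=\rho^N\circ\rho$. The implication 2 ⇒ 3 follows from $\mathbb E_q\le\rho$.

*Coherent $\Phi$.* Suppose that no design satisfying (1) with $F=0$ diverges under any $q\in\mathcal U(\rho)$. By Theorem VI.1 and Lemma IV.3, inequality (2) holds for all such $q$. Maximizing over $q$ gives $\rho\circ\Phi\le\Phi\circ\rho$. Applying this $N$ times yields
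$$\rho^N\circ\Phi\le\Phi\circ\rho^N\quad\text{on }\mathcal W^{2N}.\tag{5}$$
On functions of the first $N$ coordinates, (5) reads $\rho^N\le\Phi$. On functions of the last $N$ coordinates, it reads $\Phi\le\rho^N$. Hence $\Phi=\rho^N$. This proves the last assertion. It also proves 3 ⇒ 1 for coherent $\Phi$, since divergence excludes mean-square stability.

*Convex $\Phi$.* Put $\Phi_s(Y)=\Phi(sY)/s$ for $s>0$. These metrics are nondecreasing in $s$ and 1-Lipschitz. As $s\to0$ and $s\to\infty$, they converge uniformly on compact sets to coherent metrics $\Phi_0$ and $\Phi_\infty$, and
$$\Phi_0\le\Phi\le\Phi_\infty.$$
It suffices to show that property 3 passes to both limits.

The control laws satisfy $\pi_{\Phi_s}(x)=\pi_\Phi(\sqrt s\,x)/\sqrt s$. Thus each $\Phi_s$ has property 3, with the same stability constants as $\Phi$.

Fix a design, let $x_s\to x$, and consider optimal plans for $\Phi_s$ at $x_s$.

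- As $s\to\infty$, we have $\Phi_s\ge\Phi$. The coercivity bound in Lemma IV.1 keeps the relevant inputs bounded. By uniform convergence on compact sets, their limit points are optimal for $\Phi_\infty$.
- As $s\to0$, we have $\Phi_s\ge\Phi_0$. Comparison with an optimal plan for $\Phi_0$ shows that the $\Phi_0$-cost of these plans has upper limit at most the optimal $\Phi_0$-value at $x$. The inputs relevant to $\Phi_0$ are therefore bounded, and their limit points are optimal for $\Phi_0$.

In both cases the first inputs converge, by uniqueness. Closed-loop trajectories then converge over each finite time interval, and the mean-square bound passes to the limit. The coherent case gives $\Phi_0=\Phi_\infty=\rho^N$, so $\Phi=\rho^N$. ∎

Thus the stability guarantee forces positive homogeneity, time consistency, and the use of the same one-step metric at every node of the scenario tree.

**Corollary VII.2.** Every coherent $\Phi$ satisfies $\mathcal S(\Phi)\subseteq\mathcal T(\Phi)$. Equality holds if and only if $\Phi=\rho^N$ for some coherent one-step metric $\rho$.

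*Proof.* Let $\rho$ have envelope $\mathcal T(\Phi)$. For $q\in\mathcal S(\Phi)$, iterating (2) as in (5) gives $\mathbb E_{q^{\otimes N}}\le\Phi\le\rho^N$. Testing on functions of $w_0$ shows that $q\in\mathcal U(\rho)$. If the two sets are equal, then (2) holds for every $q\in\mathcal U(\rho)$, and (5) gives $\Phi=\rho^N$.

Conversely, let $\Phi=\rho^N$ for some $\rho$. Then $\mathcal T(\Phi)=\mathcal U(\rho)$, and $\mathcal U(\rho)\subseteq\mathcal S(\Phi)$ by Lemma IV.3. ∎

In other words, the terminal LMI must cover every law in $\mathcal T(\Phi)$, while stability is guaranteed only for the laws in $\mathcal S(\Phi)$. The metrics $\rho^N$ are exactly those for which nothing is lost.

## VIII. Repairing an Objective

Suppose a designer prefers a coherent objective $\Phi$ but wants a $\sigma$-UGRSES guarantee. For $h\in\mathcal W^k$ with $k<N$, let $Y_h(w_0,\dots,w_{N-1})=Y(h,w_0,\dots,w_{N-k-1})$. Define $v(h)=Y(h)$ for $h\in\mathcal W^N$, and at the other nodes of the tree set
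$$v(h)=\max\big\{\Phi(Y_h),\ \sigma\big(j\mapsto v(hj)\big)\big\}.$$
Put $\Phi^*(Y)=v(\emptyset)$. This is a Snell envelope under multiple priors, in the sense of [17].

**Proposition VIII.1.** Let $\rho$ be the worst-case one-step metric. Consider the coherent objectives $\Psi\ge\Phi$ for which every $\rho$-admissible design is $\sigma$-UGRSES. The metric $\Phi^*$ is the pointwise smallest of them.

*Proof.* By Theorems V.1 and VI.1, a coherent $\Psi$ has this guarantee exactly when
$$\sigma(j\mapsto\Psi(Y_j))\le\Psi(Y)\quad\text{for all }Y.$$
Maxima and compositions preserve coherence, so $\Phi^*$ is coherent. Clearly $\Phi^*\ge\Phi$. The recursion gives $v(j)=\Phi^*(Y_j)$, so $\Phi^*$ satisfies the displayed inequality. If $\Psi\ge\Phi$ also satisfies it, backward induction gives $\Psi(Y_h)\ge v(h)$ at every node. Hence $\Psi\ge\Phi^*$. ∎

Problem MPC for $\Phi^*$ is a convex program on the original scenario tree. One minimizes $v(\emptyset)$, with the recursion replaced by epigraph inequalities.

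## IX. Examples

Below, a *stable plant* is one that satisfies the worst-case LMI with $F=0$. It is exponentially stable under arbitrary switching when the controller is turned off.

**Example IX.1 (CVaR of the total cost).** Let $p$ have positive entries and let $0<\alpha<1$. Let $\Phi$ have envelope $\{\mu:\mu\le p^{\otimes N}/\alpha\}$. Assume $(\min_jp_j)^{N-1}\le\min\{\alpha,1-\alpha\}$. Then
$$\mathcal S(\Phi)=\{p\},\qquad\mathcal T(\Phi)=\Delta.$$

To see this, write $p(h)$ for the nominal probability of a history. By the proof of Lemma IV.3, $q\in\mathcal S(\Phi)$ exactly when $q_j\mu(h)\le p_jp(h)/\alpha$ for all $j$, all $h\in\mathcal W^{N-1}$ and all $\mu\in\mathcal U(\Phi)$. This holds for $q=p$. At a least likely history $h$, the value $\mu(h)=p(h)/\alpha$ is attainable, which forces $q=p$.

For the same $h$, condition $p^{\otimes N}$ on avoiding all $hi'$ with $i'\ne i$. The result lies in the envelope, and its last-step conditional at $h$ is the point mass at $i$. This gives $\mathcal T(\Phi)=\Delta$.

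Static CVaR is therefore stabilizing under the nominal law and the worst-case LMI, and no smaller terminal envelope suffices. For each $q\ne p$, however close to $p$, it makes some stable plant diverge under $q$.

**Example IX.2 (Mean upper semi-deviation of the total cost).** Take three equiprobable modes, as in the experiments of [1], and $N\ge2$. Let
$$\Phi(Y)=\mathbb EY+\beta\,\mathbb E(Y-\mathbb EY)^+,\qquad0<\beta\le1.$$
Let $Y(w_0,w_1)$ have rows $(0,0,-3)$, $(0,0,3)$ and $(0,0,0)$. Then $\Phi(Y)=\beta/3$, whereas $\frac13\sum_j\Phi(Y_j)=4\beta/9$. So this static objective makes some stable plant diverge under the nominal law itself, for every $\beta\in(0,1]$.

**Example IX.3 (Independent but ambiguous disturbances).** Let $N\ge2$, and let $U\subset\Delta$ be a compact set of at least two laws, all with positive entries. Let $\Phi(Y)$ be the maximum of $\mathbb EY$ over all products of laws in $U$, or over the i.i.d. products only.

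Choose $G$ with $a:=\max_{r\in U}\mathbb E_rG>b:=\min_{r\in U}\mathbb E_rG$. Put $Y=G(w_1)-a$ if $w_0=1$, and $Y=b-G(w_1)$ otherwise. Then $\Phi(Y_j)=0$ for every $j$. But $\Phi(Y)<0$, since a single law for $w_1$ cannot attain both extremes. Hence $\mathcal S(\Phi)=\emptyset$. For every true i.i.d. law, including those in $U$, some stable plant diverges.

**Example IX.4 (Risk aversion over part of the horizon).** Let $\Phi=\sigma^k\circ(\mathbb E_p)^{N-k}$, where $1\le k<N$ and $p\in\mathcal U(\sigma)\ne\{p\}$. Choose $G$ with $\sigma(G)>\mathbb E_pG$, and put $Y=G(w_k)$. Then $\Phi(Y_j)=\sigma(G)>\Phi(Y)$ for every $j$, so $\mathcal S(\Phi)=\emptyset$. This objective is time consistent. Time consistency alone is therefore not sufficient.

Our last result shows that failure need not come from a short horizon or a poorly chosen terminal weight. It uses the two probabilities from the time-inconsistency example in [1, Section II].

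**Proposition IX.5.** Let $L=2$, and let $\mathbb E_r$ denote i.i.d. expectation with $\mathbb P(w=1)=r$. At each horizon, use the objective
$$\Phi(Y)=\max\{\mathbb E_{0.4}Y,\ \mathbb E_{0.6}Y\}.$$
There are a plant, exponentially stable under arbitrary switching with zero input, and weights $Q,R\succ0$ with the following property. For every $P\succeq0$ and all sufficiently large $N$, the closed loop diverges under $r=0.4$.

*Proof.* Let $a=97/98$, $f_1=0.9$ and $f_2=1.1$. The state is $(x,y_1,\dots,y_d)$, with dynamics
$$x^+=ax+(f_w-a)u,\qquad y_1^+=\mathbf 1_{\{w=1\}}x,\qquad y_{i+1}^+=\mathbf 1_{\{w=1\}}y_i.$$
With zero input it is exponentially stable under arbitrary switching. The stage cost is
$$0.6^{-d}y_d^2+\eta(x^2+|y|^2+u^2).$$
Since $\mathbb E_{0.6}[f(f-a)]=0$, we have
$$\mathbb E_{0.6}(x^+)^2=\lambda x^2+\nu(u-x)^2,\qquad\lambda=0.97,\quad\nu=\mathbb E_{0.6}(f-a)^2>0.$$

For any plan and $k\ge i$, we have $\mathbb E_r\,y_i(k)^2=r^i\,\mathbb E_r\,x_{k-i}^2$. For $N\ge d+2$, the initial vector $y$ contributes an amount $C_r(y)$ to the expected cost. This amount is independent of the plan and nondecreasing in $r$. Normalize $x_0=1$. Every plan then has objective at least
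$$C_{0.6}(y)+\sum_{k<N-d}\lambda^k+\nu(u_0-1)^2.\tag{6}$$

Compare with the plan that uses $u_k=x_k$ for $k<K$ and $u_k=0$ afterwards. For this plan, $\Sigma_r:=\sum_{k\ge0}\mathbb E_rx_k^2$ is finite, and the expected sum of stage costs is at most
$$C_r(y)+\big((r/0.6)^d+\eta(d+2)\big)\Sigma_r.$$
Given $\theta>0$, choose successively:

- $K$ so that $\Sigma_{0.6}\le(1-\lambda)^{-1}+\theta$;
- $d$ so that $(2/3)^d\,\Sigma_{0.4}\le1$;
- $\eta>0$ so that $\eta(d+2)\max\{\Sigma_{0.4},\Sigma_{0.6}\}\le\theta$.

For fixed $P$, the expected terminal cost of this plan tends to zero as $N\to\infty$, independently of $y$. So for large $N$ its objective is at most $C_{0.6}(y)+(1-\lambda)^{-1}+3\theta$. For large $N$, the sum in (6) is at least $(1-\lambda)^{-1}-\theta$.

The optimal first input therefore satisfies $|\pi(x,y)-x|\le2\sqrt{\theta/\nu}\,|x|$ for all $x\ne0$ and all $y$. Consequently,
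$$|x_{k+1}|\ge\big(f_{w_k}-2|f_{w_k}-a|\sqrt{\theta/\nu}\big)|x_k|.$$
Since $0.4\log0.9+0.6\log1.1>0$, the strong law of large numbers gives divergence when $\theta$ is small. ∎

## X. Conclusion and Future Work

For unconstrained linear systems with finitely many modes and quadratic costs, we characterized the coherent objectives for which a terminal LMI guarantees stability of MPC. When the same risk envelope is used for the LMI and for the disturbance laws to be tolerated, the nested metric is the only convex risk metric that works. This gives an operational reason for a choice previously justified by axioms.

Three questions remain open. First, what is the smallest state dimension in which a given objective can fail? Second, what is the largest rate of divergence it can cause? Third, which families of objectives become stabilizing on each fixed plant once the horizon is long enough? Proposition IX.5 shows that not all of them do.
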